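# When Weak Homophily Segregates: Random Meetings in Large Network Creation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Network Creation Games with homophilic agents, integrated and segregated networks can both be pairwise stable unless the edge price $\alpha$ is small. Which of them form has so far been studied by simulation. We answer this question for two random-meeting dynamics in large populations of two types. We assume a sparse random initial network and a price $\alpha=n^{a+o(1)}$ bounded away from $1$, where $a\in[0,1)$ avoids a discrete exceptional set.

The outcome is governed by the factor $\beta\ge1$ by which an edge to the other type remains more expensive for a well-connected agent. If edges are permanent, the final network is asymptotically integrated for every $\beta$.

For revocable edges we take $a>0$, revise a vanishing fraction of the edges simultaneously in each round, and assume sufficiently frequent meetings. Our results hold after a transient and for polynomially many rounds. If $\beta=1$, as in both games of Bullinger, Lenzner and Melnichenko, the network is again integrated. Every $\beta>1$ is amplified. For equally large types, the share of same-type edges tends to
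$$\frac12+\frac12\Big(\frac{\beta-1}{\beta+1}\Big)^{1/(k-1)},\qquad k=\Big\lfloor\frac2{1-a}\Big\rfloor ,$$
which approaches $1$ as $a\to1$. If one type is a minority, the share of edges between the types is exponentially small in $k$.

## 1 Introduction

Social networks are often divided along ethnic or cultural lines. Since the work of Schelling (1971), a central question has been whether strong division requires strong individual bias. In a network the answer is not obvious, because a second motive works against division. People want short paths to everybody, and an edge to another group becomes more useful as such edges become rare.

Bullinger, Lenzner and Melnichenko (2022, 2025) put both motives into a *Network Creation Game (NCG)*. Their agents minimize the sum of their distances plus an edge cost that favors their own type. For prices $\alpha$ just below $1$, they prove that all pairwise stable networks with two types are highly segregated. For larger prices, stability no longer determines segregation, and they turn to simulations. These suggest that segregation rises with $\alpha$, that their two cost functions behave alike, and that forbidding edge deletions can prevent segregation.

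Our goal is a theory for this range of prices. We let pairs of agents meet at random, regardless of type, and decide selfishly about the edge between them. We consider two types, a sparse random initial network with any level of segregation, and prices $n^{a+o(1)}$ with $a<1$ outside a discrete exceptional set. We allow a broad class of cost functions. Only one feature of the cost function enters our results, its *residual premium* $\beta$. This is the relative price of a different-type edge for an agent who already has many neighbors of both types. Both games of Bullinger et al. have $\beta=1$.

If edges are permanent, homophily has no effect in the limit. Whatever the premium and the initial segregation, the final network has the share of same-type edges that a type-blind process would produce (Theorem 5.1). This includes every constant price $\alpha>1$.

If edges are revocable, a dichotomy appears (Theorem 6.1). Here we assume $a>0$, simultaneous revision of a vanishing fraction of the edges, and sufficiently frequent meetings, and we follow the process for polynomially many rounds. For $\beta=1$ the network integrates. For $\beta>1$ it segregates, and the extent is governed by the typical distance $k$ between agents, which the price determines. With equally large types and $k=6$, a premium of one percent already makes about two thirds of the edges monochromatic. For every fixed $\beta>1$, the limiting segregation tends to $1$ as $k$ grows. It does so exponentially fast if one type is a minority.

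The mechanism is easiest to see for equally large types. An edge is valuable because it brings an agent closer to the few agents who are unusually far from her. If a share $(1+\theta)/2>1/2$ of the edges is monochromatic, almost all of these agents have the other type. A partner of the other type reaches more of them than a partner of her own type. However, types are forgotten along a path, so the advantage is only a factor $(1+\theta^{k-1})/(1-\theta^{k-1})$. Segregation grows until this factor equals $\beta$.

## 2 Related Work

The NCG is due to Fabrikant et al. (2003), and its bilateral version to Corbo and Parkes (2005). Pairwise stability was introduced by Jackson and Wolinsky (1996). Random meetings with myopic decisions go back to Watts (2001) and Jackson and Watts (2002), and simultaneous revision with inertia was used by Bala and Goyal (2000). Kawald and Lenzner (2013) show that improving dynamics can cycle in several variants of the NCG.

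Higher costs for edges between groups appear in the connections models of Jackson and Rogers (2005) and de Martí and Zenou (2017), who study stable and efficient networks. Currarini et al. (2009) derive homophily from preferences and meeting biases in a search model. Henry et al. (2011) obtain segregation from a weak bias in a rewiring process whose agents do not value distances. Mele (2017) and Betancourt (2025) find large-population limits of strategic dynamics in dense potential games. Our networks are sparse, and we use no potential function.

Several ideas from random graphs enter our proofs. The exploration behind our distance estimates is classical (Bollobás, 1981). Golub and Livne (2010) find degrees of order $\sqrt n$ and diameter $3$ when agents value friends of friends, which resembles our case $k=2$. Jackson (2008) shows that homophily leaves average distances unchanged to first order, and Golub and Jackson (2012) relate it to the speed at which walks forget types.

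Closest to our work is that of Bullinger et al. (2022, 2025), from whom we take the games, the segregation measures, and the comparison between dynamics with and without deletions. Their simulations use best responses and start from trees or grids, so our theorems concern different dynamics. To our knowledge, no limit theorem for segregation was known for any dynamics of these games with $\alpha>1$.

## 3 Preliminaries and Model

There are $n$ agents of two types, $B$ and $R$. Type $i$ has $n_i=\pi_in$ agents, where $0<\pi_B\le\pi_R$ are fixed. Every pair of agents belongs to one of the *classes* $BB$, $RR$ and $BR$. We write $G+uv$ and $G-uv$ for the network $G$ with the edge $uv$ made present and absent, respectively.

All asymptotics are for $n\to\infty$, and $L=\ln n$. An event holds *with high probability* (w.h.p.) if it has probability $1-o(1)$, and *with overwhelming probability* (w.o.p.) if it has probability $1-n^{-\omega(1)}$.

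**Homophilic Costs.** An agent $u$ with $f$ same-type and $e$ different-type neighbors has cost
$$\alpha\,\varphi(f,e)+\sum_w \operatorname{dist}_G(u,w).$$
The fixed function $\varphi$ has *residual premium* $\beta\ge1$ if its increments are bounded from above and, for $f,e\ge1$,
$$\begin{aligned}\varphi(f+1,e)-\varphi(f,e)&=1+O\big((f+e)/\min(f,e)^2\big),\\ \varphi(f,e+1)-\varphi(f,e)&=\beta+O\big((f+e)/\min(f,e)^2\big).\end{aligned}\tag{1}$$

The ICF-NCG of Bullinger et al. has $\varphi=(f+e)(1+\frac1{f+1})$, and their DEI-NCG has $\varphi=f+e+\sum_{j=1}^e\frac1j$. Both have residual premium $1$. The function $\varphi=f+\beta e$ has residual premium $\beta$.

The *price* of $uv$ for $u$ is the increase of her term $\alpha\varphi$ from $G-uv$ to $G+uv$. Its *value* for $u$ is
$$\operatorname{val}_G(u,v)=\sum_w\big(\operatorname{dist}_{G-uv}(u,w)-\operatorname{dist}_{G+uv}(u,w)\big),$$
summed over the agents reachable from $u$ in $G+uv$. A *proposed* edge is created if its value exceeds its price for both endpoints. A *reviewed* edge is deleted if its value is below its price for some endpoint. A connected network is pairwise stable if neither can happen.

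**The Edge Price.** Throughout, $\alpha\ge1+\Omega(1)$ and $\alpha=n^{a+o(1)}$, where
$$a\in[0,1)\setminus\{1-2/j: j=3,4,\dots\}$$
is fixed. We set
$$k=\lfloor 2/(1-a)\rfloor,\qquad \kappa=1-1/k-a>0,\qquad D=(nL)^{1/k},\qquad\varepsilon=n^{-1/(4k)}.$$
Thus either $a=0$ and $k=2$, or $1-2/k<a<1-2/(k+1)$.

**Initial Networks.** A *block network* is chosen uniformly among the networks with prescribed numbers of edges in the three classes. Its *density* $p_{ij}$ is the fraction of the pairs of class $ij$ that are edges. Both dynamics start from a block network $G_0$ with
$$np_{BB},\,np_{RR}=\Theta(d_0),\qquad 0<np_{BR}=O(d_0),\qquad L^3\le d_0\le n^{o(1)}.$$
This includes type-blind random networks, and also two communities joined by a single edge.

**Measures of Segregation.** The *global segregation* $\mathit{GS}(G)$ is the fraction of edges that are monochromatic. The *local segregation* $\mathit{LS}(G)$ is the average of $f/(f+e)$ over all agents. We call a network *integrated* if both equal the type-blind value $\pi_B^2+\pi_R^2+o(1)$.

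## 4 The Value of an Edge

We first estimate the values of all pairs in a block network. Both lemmas are proved in Appendix A.1. The first says that, as long as degrees are well below $n^{1/k}$, every edge is worth far more than $\alpha$.

**Lemma 4.1.** *Consider a block network with $np_{ij}\le d$ for all classes and $np_{BB},np_{RR}=\Omega(d)$, where $L^2\le d\le n^{1/k}/3$. Then w.o.p. all values are at least $n^{1-2/(k+1)-o(1)}$.*

For larger degrees, the value of $uv$ for $u$ comes mainly from agents at distance $k-1$ from $v$ and at distance more than $k$ from $u$. Let $\operatorname{far}(u)$ be the number of agents at distance more than $k$ from $u$. Define
$$M_{ij}=p_{ij}n_j,\qquad \Lambda_{il}=(M^k)_{il}/n_l,\qquad g_{ij}=\sum_l(M^{k-1})_{jl}\exp(-\Lambda_{il}).$$

**Lemma 4.2.** *Consider a block network with $np_{ij}=\Theta(d)$ for all classes, where $d=\Omega(n^{1/k})$ and $d=O(D)$. Then w.o.p. the following holds for all agents $u$ of type $i$ and $v\ne u$ of type $j$.*

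1. *Agent $u$ has $(1+O(\varepsilon))M_{il}$ neighbors of type $l$.*
2. *The diameter is at most $k+1$, and $\operatorname{far}(u)=O\big(L^2+n\sum_l\exp(-\Lambda_{il})\big)$.*
3. *$|\operatorname{val}(u,v)-g_{ij}|=O\big(\varepsilon Lg_{ij}+L\sqrt{g_{ij}}+L^2+d^{k-2}\big)$.*

If $np_{ij}=(1+O(\varepsilon))d$ for all classes, then
$$g_{ij}=(1+o(1))\,g(d),\qquad\text{where } g(d)=d^{k-1}\exp(-d^k/n).\tag{2}$$
The function $g$ first increases and then decreases.

## 5 Permanent Edges

In the *add-only dynamics*, a uniformly random pair meets in each step and is proposed as an edge. The two agents decide on the basis of the current network. The dynamics ends when no further edge can be created.

**Theorem 5.1.** *Under the assumptions of Section 3 and for every residual premium $\beta\ge1$, the add-only dynamics w.h.p. ends in an integrated network of average degree $(1+o(1))(\kappa n\ln n)^{1/k}$.*

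*Proof.* Let the pairs meet according to independent Poisson clocks. We say that the time is $d$ when each pair has met with probability $d/n$. Let $H(d)$ consist of $G_0$ and all pairs that have met by then.

Given the sequence of classes of the new pairs, each of the at most $n^2$ networks $H(d)$ is a block network. By Chernoff's bound, Lemma 4.1 applies for $d\le n^{1/k}/4$. Lemma 4.2 and (2) apply from there on, as long as $d=O(D)$.

Let $d_1<d_2$ be the points on the decreasing branch of $g$ with
$$g(d_1)=\alpha L^3,\qquad g(d_2)=\alpha\sqrt L .$$
Both equal $(1+o(1))\kappa^{1/k}D$. All prices are at most $O(\alpha)$, and $D^{k-2}=O(\alpha)$. Hence the two lemmas show that every proposal up to time $d_1$ is accepted.

The network $G$ at time $d_2$ therefore lies between $H(d_1)$ and $H(d_2)$. It has diameter at most $k+1$, and every agent has $(1+o(1))\pi_ld_2$ neighbors of type $l$. It suffices to show that only $o(nD)$ edges are added later, because then all but $o(n)$ agents gain only $o(D)$ neighbors.

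By Lemma 4.2(2), every agent in $H(d_2)$ satisfies
$$\operatorname{far}(u)=O\big(L^2+ng(d_2)/d_2^{k-1}\big)=O(\alpha D/\sqrt L).\tag{3}$$
If $a>0$, then Lemma 4.2(3) shows that all proposals up to time $d_2$ are accepted, so $G=H(d_2)$. If $a=0$, some proposals may be rejected, but Lemma A.1 shows that w.h.p. (3) still holds in $G$ on average over $u$.

Now consider an edge $uv$ created after time $d_2$. Since the diameter is at most $k+1$, its value for $u$ is at most
$$(k-1)\,\big|\{w:\operatorname{dist}(v,w)\le k-2\}\big|+\big(\text{decrease of }\operatorname{far}(u)\big).\tag{4}$$

If $k=2$, the first term is $1$. By (1), the price is at least $(1-O(n/D^2))\alpha=(1-o(1))\alpha$. As $\alpha\ge1+\Omega(1)$, every new edge lowers $\sum_u\operatorname{far}(u)$ by $\Omega(\alpha)$. So only $O(nD/\sqrt L)$ edges are added.

If $k\ge3$, then $a>0$. As long as all degrees are at most $2d_2$, the first term of (4) is $O(D^{k-2})=o(\alpha)$, and the price is at least $(1-o(1))\alpha$. By (3), each agent gains only $O(D/\sqrt L)$ edges in this period. Hence no degree ever reaches $2d_2$, and the bound holds until the end. ∎

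## 6 Revocable Edges

Fix a constant $K$ and a step size $\delta=o(1/L)$ with $\delta=n^{-o(1)}$, for example $\delta=L^{-2}$. A round of the *revision dynamics* on a network with edge set $E$ proceeds as follows.

1. A length $\tau$ is drawn uniformly from $[\delta,2\delta]$.
2. Independently, each edge is reviewed with probability $\tau$, and each non-edge is proposed with probability $\tau K\cdot2|E|/n^2$.
3. All decisions are based on the network at the start of the round and are carried out simultaneously.

There are thus about $K$ proposals per review, and the selection of pairs ignores types. Let $G_t$ be the network after $t$ rounds, and define
$$\theta^*=\Big(\frac{\beta-1}{\beta+1}\Big)^{1/(k-1)}.$$

**Theorem 6.1.** *Under the assumptions of Section 3, let $a>0$, and let $K$ be sufficiently large in terms of $a$, $\beta$ and $\pi_B$. There are constants $C,\gamma>0$ such that w.h.p. the following holds for all $t$ with $CL/\delta\le t\le n^\gamma$. All degrees in $G_t$ are $\Theta(D)$, and:*

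1. *If $\beta=1$, then $G_t$ is integrated.*
2. *If $\beta>1$ and $\pi_B=\pi_R$, then $\mathit{GS}(G_t)$ and $\mathit{LS}(G_t)$ equal $(1+\theta^*)/2+o(1)$.*
3. *If $\beta>1$ and $\pi_B<\pi_R$, then $\mathit{GS}(G_t)\ge(1+\theta^*)/2-o(1)$, and both measures are at least $1-\frac1{1+\beta^{k-1}}-o(1)$.*

*In the first two cases, $G_t$ is almost pairwise stable: creating or deleting any single edge saves each endpoint at most $o(\alpha)$.*

We first analyze an ideal process on the three class densities. Afterwards we show that the revision dynamics follows it.

**The Ideal Process.** A *state* is a positive symmetric matrix $x=(x_{ij})_{i,j\in\{B,R\}}$, which stands for the densities $p=xD/n$. It is *flat* if all its entries are equal. Put
$$\Pi=\operatorname{diag}(\pi_B,\pi_R),\qquad \bar x=\sum_{i,j}\pi_i\pi_jx_{ij},\qquad w_m=(x\Pi)^{m-1}x,\qquad S=w_{k-1},\qquad\lambda=w_k.$$
An entry of $w_m$ is a weighted average of products of $m$ entries of $x$, taken along the walks between two given types.

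Define $\kappa_n$ by $\alpha=D^{k-1}n^{-\kappa_n}$, so that $\kappa_n\to\kappa$. Let $F_{il}=n^{\kappa_n-\lambda_{il}}$. Then $g_{ij}=\alpha h_{ij}$, where
$$h=F\Pi S,\qquad\text{that is,}\qquad h_{ij}=\sum_lF_{il}\pi_lS_{lj}.\tag{5}$$

Class $ii$ is *active* if $h_{ii}>1$. Class $BR$ is *active* if both $h_{BR}>\beta$ and $h_{RB}>\beta$. A step of length $\tau\in[\delta,2\delta]$ adds $\tau K\bar x$ to the entries of the active classes and multiplies the other entries by $1-\tau$. The process starts from a flat state with entries between $\frac12\kappa^{1/k}$ and $\frac23\kappa^{1/k}$.

The deterministic statements below hold for large $n$, uniformly over all steps and all sequences of step lengths. A state is *balanced* if $\min x_{ij}\ge\eta\max x_{ij}$. Here
$$c_0=(\pi_B/2)^k,\qquad s_0=\big(c_0^2/(4\beta)\big)^k,\qquad \eta=s_0^2/8.$$

**Lemma 6.2.** *Let $K$ be sufficiently large, and suppose that all states so far are balanced.*

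1. *Their entries lie between two positive constants that do not depend on $K$.*
2. *The next step changes $x$ by $O(\delta)$, and each $h_{ij}$ by a factor $1+o(1)$.*
3. *If $ii$ is active, the step multiplies $h_{iB}$ and $h_{iR}$ by at most $\exp(-\delta L/2)$. If no class is active, all $h_{ij}$ increase.*
4. *Let $b\ge1$ and $0<\rho\le1/2$. For uniform $\tau$, the probability that $|h_{ij}-b|\le\rho$ after the step is $O(\sqrt\rho/\delta)$.*

*Proof.* Every $\lambda_{il}$ lies between $(\min x_{ij})^k$ and $(\max x_{ij})^k$. So all classes are active if $\max x_{ij}\in[\frac12,\frac34]\cdot\kappa^{1/k}$, and none is active if $\max x_{ij}\ge2\kappa^{1/k}/\eta$. As steps have size $O(\delta)$, the first statement follows.

Now view the next state as a function of $\tau\in[0,2\delta]$. Each $\lambda_{il}$ is a homogeneous polynomial in the entries of $x$ with nonnegative coefficients. If it involves an active entry, then
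$$d\lambda_{il}/d\tau\ge cK-c'\ge1$$
for large $K$, where $c,c'>0$ do not depend on $K$. Otherwise, $d\lambda_{il}/d\tau=-k\lambda_{il}/(1-\tau)=-\Omega(1)$. Since $k\ge2$, both $\lambda_{iB}$ and $\lambda_{iR}$ involve $x_{ii}$.

Write a summand of (5) as $\exp\psi(\tau)$. Then
$$\psi'=-L\,d\lambda_{il}/d\tau+O(1),\qquad \psi''=O(L).$$
Together with $\delta L=o(1)$, this gives the second and third statements.

It also gives $\psi'^2+\psi''\ge1$, and hence $h_{ij}''\ge h_{ij}$. So $h_{ij}$ is convex in $\tau$. On each of its at most two monotone branches, the condition $|h_{ij}-b|\le\rho$ defines an interval on which $h_{ij}''\ge1/2$. Such an interval has length $O(\sqrt\rho)$. ∎

For a positive $2\times2$ matrix $A$, let
$$\chi(A)=\frac{A_{BB}A_{RR}}{A_{BR}A_{RB}},\qquad\theta(A)=\frac{\sqrt{\chi(A)}-1}{\sqrt{\chi(A)}+1}.$$
Multiplying $A$ by a positive diagonal matrix does not change $\theta(A)$. The number $|\theta(A)|$ is Birkhoff's contraction coefficient. It satisfies $|\theta(AA')|\le|\theta(A)|\,|\theta(A')|$ for positive matrices $A,A'$ (Birkhoff, 1957; Seneta, 1981, Chapter 3). Therefore (5) implies
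$$|\theta(h)|\le|\theta(x)|^{k-1}.\tag{6}$$
This inequality is the source of amplification. Only a strongly segregated state can make the values noticeably type-dependent.

**Lemma 6.3.** *Let $\beta>1$. All states are balanced and satisfy $\theta(x)\ge0$. There is a step $t_2=O(1/\delta)$ whose state is within $o(1)$ of a flat state, and from which on the following holds.*

1. *$h_{BB},h_{RR}\le1+o(1)$, and hence $\lambda_{il}\ge\kappa-o(1)$ for all $i,l$.*
2. *If $BR$ is active, then $\theta(x)\ge\theta^*-o(1)$.*

*Proof.* We argue by induction on the steps, so Lemma 6.2 is available. We will repeatedly use the following fact.

$(\ast)$ If $BR$ is inactive, then neither $x_{BR}/x_{BB}$ nor $x_{BR}/x_{RR}$ increases. In particular, $\theta(x)$ does not decrease.

*The start.* While all classes are active, the state stays flat and grows geometrically. This ends at a step $t_1=O(1/\delta)$, at which all $h_{ij}$ are equal and at most $\beta$. Let $t_2=t_1+\lceil1/(\delta\sqrt L)\rceil$. Between $t_1$ and $t_2$ the state moves by $o(1)$, so $h_{BR}=(1+o(1))h_{BB}$ by (5).

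In this period $h_{BR}\le\beta$ is maintained. Indeed, $h_{BR}$ decreases if $BB$ is active, and otherwise it is at most $1+o(1)$ after the step. So $BR$ is inactive, and $\theta(x)\ge0$ by $(\ast)$.

*The two statements.* By Lemma 6.2(3), each $h_{ii}$ is at most $1$ at some step between $t_1$ and $t_2$. By Lemma 6.2(2) and (3), it never exceeds $1+o(1)$ afterwards. This proves the first statement.

If $BR$ is now active, then $\chi(h)\ge\beta^2-o(1)$. As $\theta(x)\ge0$ by induction, (6) gives the second statement. By $(\ast)$, the quantity $\theta(x)$ can decrease only when it is at least $\theta^*-o(1)$, and then only by $o(1)$. So it stays nonnegative.

*Balance.* Let $\mu=\max(x_{BB},x_{RR})$ and $s=x_{BR}/\mu$. Since $\theta(x)\ge0$, we have $s\le1$, and all entries are at least $s^2\mu$. It therefore suffices to show that $s$ does not decrease when $s\le s_0$, since then $s\ge s_0/2$ throughout.

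Let $s\le s_0$, which can only happen after step $t_2$. Let $ii$ be the larger monochromatic class after the step, and let $j$ be the other type. Before the step, $x_{ii}\ge\mu/2$. If $ii$ is inactive, then $x_{BR}/x_{ii}$ does not decrease. The same holds if both $ii$ and $BR$ are active, because they receive the same increment. In both cases $s$ does not decrease. It remains to show that $BR$ is active whenever $ii$ is.

Considering the walks that define $S$ and $\lambda$, we obtain
$$\lambda_{ii}\ge c_0\mu^k,\qquad c_0s\mu^k\le\lambda_{ij}\le s\mu^k,\qquad\lambda_{jj}\le x_{jj}^k+s^2\mu^k,$$
$$S_{ii}\ge c_0\mu^{k-1},\qquad S_{ij}\le s\mu^{k-1},\qquad S_{jj}\ge c_0x_{jj}^{k-1}.$$
As $s\le c_0/4$, we have $\lambda_{ii}-\lambda_{ij}=\Omega(1)$. Hence $h_{ii}=(1+o(1))F_{ij}\pi_jS_{ij}$.

If $ii$ is active, it follows that $\lambda_{ij}\le\kappa+o(1)\le\lambda_{jj}+o(1)$. Since $s\ge\eta$, this yields $x_{jj}^k\ge c_0s\mu^k/2$. Finally,
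$$h_{ij}\ge F_{ij}\pi_jS_{jj},\qquad h_{ji}\ge F_{ij}\pi_iS_{ii}.$$
Both right-hand sides are at least $(1-o(1))\frac12c_0^2s^{-1/k}h_{ii}$, which exceeds $\beta$ by the choice of $s_0$. ∎

The entry $x_{BR}$ is bounded below and decays geometrically while $BR$ is inactive. So $BR$ is active at some step $t_3\ge t_2$ with $t_3=O(1/\delta)$. At any later step, we can apply $(\ast)$ from the last step at which $BR$ was active. This gives
$$\theta(x)\ge\theta^*-o(1)\qquad\text{from step }t_3\text{ on.}\tag{7}$$
For equally large types, this bound is attained.

**Lemma 6.4.** *Let $\beta>1$ and $\pi_B=\pi_R$. From step $t_3$ on,*
$$\theta(x)=\theta^*+o(1),\qquad h_{BB}=h_{RR}=1+o(1),\qquad h_{BR}=h_{RB}=\beta+o(1).$$

*Proof.* Write $\theta=\theta(x)$. By symmetry, $x_{BB}=x_{RR}=\bar x(1+\theta)$ and $x_{BR}=\bar x(1-\theta)$. The diagonal and off-diagonal entries of $w_m$ are then $\bar x^m(1\pm\theta^m)$. If $\theta\ge\theta^*/2$, we have $F_{BB}=o(F_{BR})$, so
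$$\frac{h_{BR}}{h_{BB}}=\frac{1+\theta^{k-1}}{1-\theta^{k-1}}+o(1).\tag{8}$$
The fraction increases with $\theta$ and equals $\beta$ at $\theta^*$.

Fix $\xi>0$. If $\theta\ge\theta^*+\xi$, then $BR$ is active whenever the monochromatic classes are, so $\theta$ does not increase. Hence $\theta\le\theta^*+o(1)$ throughout, and (7) gives the first claim.

By (8), we now have $h_{BR}=(\beta+o(1))h_{BB}$. In particular, $h_{BB}\ge1-o(1)$ at step $t_3$. Whenever $h_{BB}\le1-\xi$ later on, no class is active and $h_{BB}$ increases. With Lemmas 6.2(2) and 6.3(1), the other claims follow. ∎

If there is a minority, the premium compounds along the whole path.

**Lemma 6.5.** *Let $\beta>1$ and $\pi_B<\pi_R$. From step $t_3$ on,*
$$x_{BR}\le(\beta^{1-k}+o(1))\min(x_{BB},x_{RR}).$$

*Proof.* Let $r_0=0$ and $r_m=(w_m)_{BR}/(w_m)_{RR}$. Then $r_{m+1}=\Phi(r_m)$, where
$$\Phi(r)=\frac{\pi_Bx_{BB}\,r+\pi_Rx_{BR}}{\pi_Bx_{BR}\,r+\pi_Rx_{RR}}.$$
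Since $\theta(x)\ge0$, the determinants of $x$, $S$ and $\lambda$ are nonnegative, and $\Phi$ is nondecreasing. Hence $r_0\le r_1\le\dots\le r_k$. Moreover, $\Phi(r)/r$ is decreasing, so the ratios $r_{m+1}/r_m$ are nonincreasing for $m\ge1$.

We claim that $r_k=1+o(1)$ from step $t_2$ on. This is true at step $t_2$. Scaling $x$ does not change $\Phi$, so we may view a step as raising the active entries and leaving the others fixed. Fix $\xi>0$.

- Suppose that $r_k\ge1+\xi$. Then $\lambda_{BR}\ge(1+\xi)\kappa-o(1)$ by Lemma 6.3(1), and $\lambda_{BB}\ge\lambda_{BR}^2/\lambda_{RR}\ge\lambda_{BR}$. So $h_{BB}$ and $h_{BR}$ are $o(1)$, and only $RR$ can be active. Raising $x_{RR}$ lowers $\Phi$ pointwise, so $r_k$ does not increase.

- Suppose that $r_k\le1-\xi$. Then $F_{RR}=o(F_{BR})$, and
$$h_{RR}=(1+o(1))F_{BR}\pi_BS_{BR}\le(1+o(1))\frac{\pi_B}{\pi_R}h_{BB}<1.$$
So $RR$ is inactive. For $m<k$, both $r_m$ and $\Phi(r_m)$ are at most $1$. Raising $x_{BR}$ adds at least as much to the numerator of $\Phi(r_m)$ as to its denominator, and raising $x_{BB}$ adds only to the numerator. Thus the new map is at least $\Phi$ at $r_0,\dots,r_{k-1}$. It is also nondecreasing, so by induction on $m$, none of $r_1,\dots,r_k$ decreases.

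Since each step changes $r_k$ by $o(1)$, the claim follows.

Now let $BR$ be active. By (5) and $\det S\ge0$,
$$\beta-o(1)\le\frac{h_{BR}}{h_{BB}}\le\max_l\frac{S_{lR}}{S_{lB}}=\frac{S_{RR}}{S_{BR}}=\frac1{r_{k-1}}.$$
Therefore $r_k/r_{k-1}\ge\beta-o(1)$, and all earlier ratios are at least as large. This gives
$$x_{BR}/x_{RR}=r_1\le\beta^{1-k}+o(1).$$
By $(\ast)$, this bound extends to all steps from $t_3$ on.

Finally, the equation $\Phi(r_{k-1})=1+o(1)$ reads
$$\pi_Br_{k-1}(x_{BB}-x_{BR})=\pi_R(x_{RR}-x_{BR})+o(1).$$
Its right-hand side is positive, and $\pi_Br_{k-1}\le\pi_R$. Hence $x_{BB}\ge x_{RR}-o(1)$. ∎

**From the Ideal Process to the Game.** The random round lengths keep all values slightly away from the prices. All pairs of a class then decide alike, so the network remains a block network.

*Proof of Theorem 6.1.* We define an auxiliary process that selects pairs exactly as the revision dynamics does, but decides by class. At first, it accepts all proposals and deletes nothing. This lasts until the first round $t_0$ at which the average degree $d$ is at least $\frac12\kappa^{1/k}D$. We then start the ideal process from the flat state with entries $d/D$, using the same round lengths. From then on, a selected pair is an edge after the round if and only if its class is active.

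These rules are invariant under permutations of the pairs within a class. So, given the round lengths and the history of the three edge counts, every network of the auxiliary process is a block network. We show that w.h.p. all its decisions are those that the agents would take. By induction on the rounds, the two processes then coincide.

*Up to round $t_0$.* The expected number of proposals in each class and round is at least $n^{1-o(1)}$. So w.o.p. all three densities receive the same increment, up to a factor $1+O(n^{-1/3})$. It follows that $t_0=O(L/\delta)$, and that Lemma 4.1 applies while $d\le n^{1/k}/4$. Afterwards, $np_{ij}=(1+O(\varepsilon))d$ and $g(d)\ge\alpha n^{\kappa/2-o(1)}$, so Lemma 4.2 and (2) apply. In both ranges all values exceed all prices, as required.

*After round $t_0$.* An ideal step is a linear map with nonnegative coefficients, so it does not increase the largest relative error of the entries. By Chernoff's bound, w.o.p. the actual densities follow the same map up to a factor $1+O(n^{-1/3})$ per entry. Hence, for all rounds $t\le n^{1/6}$,
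$$p_{ij}=(1+O(\varepsilon))\,x_{ij}D/n.$$

Put $b_{ii}=1$ and $b_{BR}=b_{RB}=\beta$. We have $a>1-2/k\ge0$. By Lemma 4.2 and (1), there is a constant $\zeta>0$ such that w.o.p., in all these rounds and for all $u$ of type $i$ and $v$ of type $j$,
$$|\operatorname{val}(u,v)/\alpha-h_{ij}|\le n^{-\zeta}(1+h_{ij}),\qquad|\text{price}/\alpha-b_{ij}|\le n^{-\zeta}.\tag{9}$$
So the agents decide by class, as prescribed, unless $|h_{ij}-b_{ij}|=O(n^{-\zeta})$ for some $i,j$. By Lemma 6.2(4), this happens within $n^\gamma$ rounds with probability $O(n^{\gamma-\zeta/2}/\delta)$. This is $o(1)$ for $\gamma=\min(\zeta/4,1/6)$.

*Segregation.* By Lemma 4.2(1), all degrees are $\Theta(D)$, and
$$\mathit{GS}=\frac{\pi_B^2x_{BB}+\pi_R^2x_{RR}}{\bar x}+o(1),\qquad \mathit{LS}=\sum_i\frac{\pi_i^2x_{ii}}{\pi_ix_{ii}+(1-\pi_i)x_{BR}}+o(1).$$

If $\beta=1$, then in a flat state either all classes are active or none is. So the state stays flat, which proves the first case. By Lemma 6.2(2) and (3), the common value of the $h_{ij}$ is $1+o(1)$ after $O(1/\delta)$ steps and stays so. The second case follows from Lemma 6.4. In both cases, (9) shows that every value is within $o(\alpha)$ of the corresponding price.

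For the third case, the AM–GM inequality gives $\mathit{GS}\ge\sqrt{\chi(x)}/(1+\sqrt{\chi(x)})-o(1)$. The fraction equals $(1+\theta(x))/2$, so (7) and Lemma 6.5 give both bounds on $\mathit{GS}$. With $b=\beta^{k-1}$, Lemma 6.5 also gives
$$1-\mathit{LS}\le\frac{\pi_B\pi_R(b+1)}{(\pi_Bb+\pi_R)(\pi_Rb+\pi_B)}+o(1)\le\frac1{b+1}+o(1).\qquad∎$$

## 7 Conclusion

We have determined when two random-meeting dynamics segregate a large population of two types. Table 1 gives an overview.

| | $\beta=1$ (includes ICF, DEI) | $\beta>1$, equal types | $\beta>1$, with a minority |
|---|---|---|---|
| Permanent edges | integrated | integrated | integrated |
| Revocable edges | integrated | $(1+\theta^*)/2$ | at least $1-1/(1+\beta^{k-1})$ |

*Table 1: Asymptotic local and global segregation under the assumptions of Theorems 5.1 and 6.1.*

In our setting, segregation needs both a premium that survives contact and the freedom to delete edges. If either is missing, even an almost completely segregated initial network integrates. If both are present, an arbitrarily small premium produces nearly complete segregation once the price exponent is close enough to $1$.

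Several cases remain open. We have not treated the exceptional exponents, best responses, or trees and grids as initial networks. With deletions, we have not treated constant prices or one move at a time, and we do not prove convergence to an exactly stable network. It would be especially interesting to understand prices close to $n$. Degrees should be small there, so a premium that fades with contact may still matter. This could explain the high segregation that Bullinger et al. observe at large prices.

## A Missing Proofs

### A.1 The Value of an Edge

It suffices to prove both lemmas when the edges are present independently with probabilities $p_{ij}$. Indeed, the prescribed edge counts are the modes of three binomial distributions, so they occur together with probability at least $n^{-6}$. Conditioning on them preserves overwhelming probability. By a union bound, we may also fix $u$ and $v$.

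Run a breadth-first search from $u$ in $G+uv$. Split level $t$ into two sets. The set $U_t$ contains the agents who also have distance $t$ from $u$ in $G-uv$, and $W_t$ contains the others. Thus $W_1=\{v\}$, and $U_1$ consists of the other neighbors of $u$.

For $t\ge1$, an unvisited agent joins $U_{t+1}$ if she has a neighbor in $U_t$. She joins $W_{t+1}$ if she has a neighbor in $W_t$ but none in $U_t$. The pairs involved have not been examined before, so these events are conditionally independent for different agents. The edge $uv$ brings $u$ closer to exactly the agents in the sets $W_t$.

*Proof of Lemma 4.1.* Let $r$ be maximal with $(3d)^r\le n$. Then $k\le r=o(L)$. We show by induction that w.o.p., for a constant $c\in(0,1)$ and all $1\le t\le r$,
$$|U_t|+|W_t|\le(3d)^t,\qquad|W_t|\ge(cd)^{t-1}.$$
The upper bounds follow from Chernoff's bound, since $d\ge L^2$.

For the lower bound, let $t<r$. Only $o(n)$ agents have been visited. An unvisited agent has no neighbor in $U_t$ with probability at least $1-(3d)^td/n\ge2/3$. If her type is the more frequent one in $W_t$, she independently has a neighbor in $W_t$ with probability $\Omega(|W_t|d/n)$. So $|W_{t+1}|$ has conditional mean $\Omega(d|W_t|)$, and Chernoff's bound completes the induction.

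Since $(3d)^{r+1}>n$, we conclude that
$$\operatorname{val}(u,v)\ge|W_r|\ge(c/3)^{r-1}n^{(r-1)/(r+1)}\ge n^{1-2/(k+1)-o(1)}.\qquad∎$$

*Proof of Lemma 4.2.* The first statement is Chernoff's bound. We claim that w.o.p., for $1\le t\le k-1$, the sets $U_t$ and $W_t$ contain
$$(1+O(\varepsilon))(M^t)_{il}\qquad\text{and}\qquad(1+O(\varepsilon))(M^{t-1})_{jl}$$
agents of type $l$, respectively. This holds for $t=1$.

Suppose that it holds up to some $t\le k-2$, and note that $d^{k-1}/n=o(\varepsilon)$. An unvisited agent of type $l$ joins $U_{t+1}$ with probability $(1+O(\varepsilon))(M^{t+1})_{il}/n_l$. She joins $W_{t+1}$ with probability $(1+O(\varepsilon))(M^t)_{jl}/n_l$. There are $(1-o(\varepsilon))n_l$ such agents, and both means are $\Omega(d)$. A relative deviation of $\varepsilon$ therefore has probability $\exp(-\Omega(\varepsilon^2d))=n^{-\omega(1)}$. This proves the claim.

Now consider an agent of type $l$ who is unvisited after level $k-1$. As $\Lambda_{il}=O(L)$, she has no neighbor in $U_{k-1}$ with probability
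$$\exp\big(-(1+O(\varepsilon))\Lambda_{il}\big)=(1+O(\varepsilon L))\exp(-\Lambda_{il}).$$
Independently, she has a neighbor in $W_{k-1}$ with probability $(1+O(\varepsilon))(M^{k-1})_{jl}/n_l$. So $|W_k|$ is a sum of independent indicators with mean $(1+O(\varepsilon L))g_{ij}$. By Bernstein's inequality, w.o.p. it deviates from its mean by $O(L\sqrt{g_{ij}}+L^2)$.

The same computation applies to an ordinary breadth-first search from $u$ in $G-uv$. The number of agents left after level $k$ has conditional mean $(1+o(1))\sum_ln_l\exp(-\Lambda_{il})$, which gives the bound on $\operatorname{far}(u)$. Since $\Lambda_{il}=\Omega(1)$, level $k$ has $\Omega(n)$ agents w.o.p. Each remaining agent then has a neighbor in it with probability $1-\exp(-\Omega(d))$. So all distances from $u$ in $G-uv$ are at most $k+1$, which proves the second statement.

It follows that $W_t$ is empty for $t>k$. Each agent in $W_k$ contributes exactly $1$ to the value, and each agent in an earlier set $W_t$ contributes at most $k$. Hence $\operatorname{val}(u,v)=|W_k|+O(d^{k-2})$, which proves the third statement. ∎

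### A.2 Permanent Edges

We use the notation from the proof of Theorem 5.1.

**Lemma A.1.** *Let $a=0$. Then w.h.p. the network $G$ at time $d_2$ satisfies $\sum_u\operatorname{far}(u)=O(\alpha nD/\sqrt L)$.*

*Proof.* Here $k=2$. Write $H_s=H(d_s)$ for $s\in\{1,2\}$, and condition on $G_0$, which w.o.p. has maximum degree $n^{o(1)}$. Let $Z_{st}(u,v)$ count the agents who are adjacent to $v$ in $H_s$ and have distance at least $3$ from $u$ in $H_t-uv$. This number does not depend on the meeting times of $uv$.

Condition on the neighborhood $A$ of $u$ in $H_t-uv$. W.o.p., $|A|=(1+O(\varepsilon))d_t$. An agent $w\notin A\cup\{u,v\}$ is counted if and only if $wv\in H_s$ and $w$ has no $H_t$-edge to $A$. These events are independent for different $w$.

All but $n^{1/2+o(1)}$ agents have no $G_0$-edge to $A\cup\{v\}$. Each of them is counted with probability $(1+o(1))(d_s/n)\exp(-d_t^2/n)$. Among the others, only $G_0$-neighbors of $v$ can be counted, and they add at most $n^{o(1)}\exp(-d_t^2/n)$ to the mean. Since $d_1\sim d_2$, the mean of $Z_{st}$ is $(1+o(1))g(d_t)$.

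Let $C'\alpha$ be an upper bound on all prices. By Chernoff's bound, $Z_{21}(u,v)=O(\alpha L^3)$ w.o.p., and
$$\Pr[Z_{12}(u,v)\le C'\alpha]\le\exp(-\Omega(\sqrt L)).$$

Between the times $d_1$ and $d_2$, the current network lies between $H_1$ and $H_2$, so $\operatorname{val}(u,v)\ge Z_{12}(u,v)$. A proposal $uv$ is therefore rejected only if $Z_{12}(u,v)$ or $Z_{12}(v,u)$ is at most $C'\alpha$. By Markov's inequality, w.h.p. at most $nD\exp(-\Omega(\sqrt L))$ edges of $H_2$ are missing from $G$.

Consider a pair at distance at least $3$ in $G$ but at most $2$ in $H_2$. Its short path in $H_2$ uses a missing edge $uv$. Since $H_1\subseteq G$, each missing edge accounts for at most $1+Z_{21}(u,v)+Z_{21}(v,u)$ such pairs. The number of these pairs is thus at most
$$O(\alpha L^3)\cdot nD\exp(-\Omega(\sqrt L))=o(\alpha nD/\sqrt L).$$
Adding the bound (3) for $H_2$ completes the proof. ∎
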